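# Approximating Optimal Debate Rules With and Without Cheap Talk

Claude

*Autonomous unpublished manuscript*

## Abstract

In the debate games of Heckett and Conitzer, two agents simultaneously present one verifiable argument each, and a principal picks the winner by a rule fixed in advance. We ask whether unverifiable messages help a principal who must compute this rule in polynomial time from an explicit description of the game. Assuming $\mathrm P\ne\mathrm{NP}$, we determine the best possible guarantees.

Suppose that some rule never errs. With no messages, or with any constant number of possible messages, the principal cannot guarantee a constant error below $1/2$. If each agent may also name a scenario, the principal can guarantee error $1/4$, and no smaller constant. More generally, in common knowledge games where some rule has error $\varepsilon\le 1/2$, the best guarantee with unrestricted messages is $\frac14+\frac9{16}\varepsilon$ for $\varepsilon\le\frac4{15}$ and $\frac12\big(\sqrt{\varepsilon^2+4\varepsilon}-\varepsilon\big)$ for larger $\varepsilon$. Under private information it is $1/4$ at $\varepsilon=0$ and $1/2$ for every $\varepsilon>0$.

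## 1 Introduction

Much of what is said in a debate cannot be checked. A lawyer introduces a few exhibits and surrounds them with a story, and an AI debater supplies a verified quotation along with paragraphs of its own prose. A judge who knows that both sides only want to win may be tempted to ignore everything but the exhibits. Heckett and Conitzer [1] model a judge who rules on verifiable arguments, and show that it is NP-complete to decide whether this judge has a rule that never errs. Their result does not say how close an efficient judge can come to such a rule. In this paper we show that the answer depends on whether the judge listens to the stories.

**Running example.** A regulator must decide whether to approve a drug. The manufacturer and a patient group have both studied a large archive of case files, and the regulator has time to verify one file from each. Submissions are sealed and due on the same day. The regulator has a list of possible states of the archive, and knows which decision is right in each state and which files each side could then produce.

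Suppose that each side also encloses a cover letter stating which state of the archive is the true one. The letters will contradict each other, and the regulator can check neither. However, a letter can be refuted: the other side may submit a file that could not exist if the letter were true. The difficulty for the honest side is that it must choose its file before learning which lie will be told. If it can randomize so as to refute each possible lie with probability $1/2$, and the regulator tosses a coin when neither letter is refuted, then the regulator errs with probability at most $1/4$. We will see that a rule of this kind, with a suitably biased coin, can be computed whenever an errorless rule exists.

### 1.1 Related Work

*Debate with verifiable arguments* was treated as a mechanism design problem by Glazer and Rubinstein [2]. Our games are those of [1], which also gives polynomial-time algorithms for evaluating a policy, and error bounds for games in which the desired winner has many more actions than the desired loser. We assume nothing about the numbers of actions. The idea of drawing conclusions from claims that an opponent fails to refute appears in Lipman and Seppi [3]. Bull and Watson [4] study revelation principles for mechanisms that combine messages with evidence.

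*Persuasion by a single speaker* [5] is the special case in which one agent has only the default action. Sher [6] proved that optimizing the listener's rule is NP-hard. Hoefer, Manurangsi and Psomas [7] proved that the listener's probability of being right is NP-hard to approximate within any constant factor below $2$. The problem is closely related to maximizing agreements with monomials, for which Feldman [8] proved the same factor. These results need instances with positive error, because with one speaker an errorless rule is easy to find when it exists. Glazer and Rubinstein [9] and Sher [6] give linear programs for a listener who hears a claim and then chooses what to verify. The relaxation in Section 5 is a two-sided analogue of theirs. Our contribution there is to round it optimally to a rule for simultaneous play.

*Hardness of learning* supplies one of our tools. The distributions in Lemma 4.2 are adapted from hardness proofs for learning monomials [8, 10], and the lemma is in the spirit of results on functions of boundedly many disjunctions or halfspaces [11, 12]. We also use Khot's smooth version of Label Cover [13].

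*AI safety via debate* [14] provides further motivation. Li, Xun, Chen and Brown-Cohen [15] use a linear program, that of fractional block sensitivity, to choose randomized challenges in a recursive debate. They study the cost of running an interactive protocol, whereas we study the cost of designing a simultaneous one.

### 1.2 Our Results

We let each agent attach one of $K$ messages to its action. Messages are available in every scenario, and $K=1$ gives the original game. Suppose the principal receives an explicitly listed game, with the promise that some policy without messages has error at most a fixed $\varepsilon\in[0,1/2)$. Errors are normalized so that a coin toss has error $1/2$. Define

$$
\Phi(\varepsilon)=\begin{cases}\dfrac14+\dfrac{9}{16}\,\varepsilon & 0\le\varepsilon\le\dfrac4{15},\\[2ex] \dfrac{\sqrt{\varepsilon^2+4\varepsilon}-\varepsilon}{2} & \dfrac4{15}\le\varepsilon\le\dfrac12.\end{cases}
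$$

Each entry of the following table can be guaranteed in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no entry can be replaced by a smaller constant.

| | No messages, or any fixed $K$ | $K$ unrestricted |
|---|---|---|
| Common knowledge, $\varepsilon=0$ | $1/2$ | $1/4$ |
| Common knowledge, $\varepsilon>0$ | $1/2$ | $\Phi(\varepsilon)$ |
| Private information, $\varepsilon=0$ | $1/2$ | $1/4$ |
| Private information, $\varepsilon>0$ | $1/2$ | $1/2$ |

The lower bounds are Theorem 4.8, and the nontrivial upper bounds are Theorems 5.2 and 5.4. The entries equal to $1/2$ with $\varepsilon>0$ are essentially the single-speaker hardness of [7, 8]. To our knowledge the other entries are new.

The first column strengthens the NP-hardness result of [1] to the largest possible constant gap: even when a perfect policy exists, it is hard to improve on a coin toss. The second column shows that cheap talk has computational value. In a common knowledge game, messages never create a perfect policy where none existed, but they allow the principal to find a good one. One message per scenario suffices. The common knowledge algorithm meets the bound $\Phi(\varepsilon)$ even if the promised policy itself uses messages, and it always recovers at least one third of the best possible improvement over a coin toss.

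## 2 Setups

We write $[k]=\{1,\dots,k\}$. As in [1], both agents can always take a default action $\delta$. For a set $X$ of other actions, let $\overline X=X\cup\{\delta\}$. Games and policies are finite and listed explicitly, and scenario probabilities are positive rationals.

**Definition 2.1.** A *common knowledge debate game* (CKDG) has action sets $A_1,A_2$, a set of scenarios $S=S_1\sqcup S_2$ with distribution $P$, and available sets $C_i(s)\subseteq A_i$. Agent $i$ is the *desired winner* in the scenarios of $S_i$. A *policy* $M:\overline{A_1}\times\overline{A_2}\to[0,1]$ gives the probability that agent 1 wins. In scenario $s$ the agents play the zero-sum game obtained by restricting $M$ to $\overline{C_1(s)}\times\overline{C_2(s)}$. Its value to the desired loser is $w_M(s)$. The *error* of $M$ is $\mathbb E_{s\sim P}\,w_M(s)$, and $M$ is *perfect* if its error is zero.

**Remark 2.2.** In [1], a mistake in scenario $s$ is weighted by the principal's utility difference $d_B(s)$. To obtain our form, discard the scenarios with $P(s)d_B(s)=0$ and rescale the remaining products to sum to one. This multiplies all errors by the same constant. We assume that $S_1$ and $S_2$ are nonempty, since otherwise a constant policy is perfect.

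**Definition 2.3.** A *distinguishing* game is a tuple $(A,S,P,C_w,C_l)$. A scenario $s$ is drawn from $P$, and a fair coin selects the desired winner. That agent has available set $C_w(s)\subseteq A$, and the other has $C_l(s)\subseteq A$.

- In a *common knowledge distinguishing debate game* (CKDDG), both agents see $s$ and the coin. This induces a CKDG with $|S_1|=|S_2|=|S|$.
- In a *private information distinguishing debate game* (PIDDG), each agent sees the coin and its own available set. A policy defines a zero-sum Bayesian game for each outcome of the coin, and its error is the average of the two values to the desired loser.

If $C_w$ and $C_l$ are injective, then both agents can infer the scenario and the two notions of error agree [1, Remark 3.1].

**Definition 2.4.** For a game $B$ in any of the three classes, $B^K$ is the game in which each full available set $\overline C$ is replaced by $\overline C\times[K]$. The second coordinate is the *message*. Taking $(\delta,1)$ as the default action makes $B^K$ a game of the same class. Let $\mathrm{opt}_K(B)$ be the minimum error of a policy for $B^K$, and let $\mathrm{opt}_\infty(B)=\inf_K\mathrm{opt}_K(B)$.

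Duplicating an available action does not change the value of a game. Hence $\mathrm{opt}_K(B)$ is non-increasing in $K$. A coin toss shows that it is at most $1/2$.

## 3 Initial Observations

We begin by describing exactly what messages can achieve in a CKDG.

**Definition 3.1.** A *plan* assigns to each scenario $s$ a number $e_s\in[0,1]$ and a distribution $p_s$ over the actions available to the desired winner, including $\delta$. Its *cost* is $\sum_sP(s)e_s$. For $s\in S_1$ and $t\in S_2$, put

$$x_{st}=p_s\big(\overline{C_1(t)}\big),\qquad y_{st}=p_t\big(\overline{C_2(s)}\big).$$

The plan is *consistent* if for every such pair there is $\theta_{st}\in[0,1]$ with

$$e_s\ge(1-\theta_{st})\,x_{st},\qquad e_t\ge\theta_{st}\,y_{st}.\tag{1}$$

In the running example, $x_{st}$ is the probability that the file agent 1 submits in state $s$ fails to refute a letter claiming $t$. The existence of $\theta_{st}$ is equivalent to

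$$e_s\,y_{st}+e_t\,x_{st}\ge x_{st}\,y_{st}.\tag{2}$$

Indeed, (1) implies (2) directly. Given (2), take $\theta_{st}=\min(1,e_t/y_{st})$, or $\theta_{st}=1$ if $y_{st}=0$. Adding the inequalities in (1) also gives

$$e_s+e_t\ge\min(x_{st},y_{st}).\tag{3}$$

**Proposition 3.2.** *Let $B$ be a CKDG and let $K\ge\max(|S_1|,|S_2|)$. Then $\mathrm{opt}_K(B)=\mathrm{opt}_\infty(B)$, and this number is the minimum cost of a consistent plan. A rational consistent plan can be converted in polynomial time into a policy $M$ for $B^K$ with $w_M(s)\le e_s$ for all $s$.*

*Proof.* Take a consistent plan. Let agent 1's message name a scenario $s\in S_1$, and let agent 2's message name a scenario $t\in S_2$. Agent 1 is *refuted* if agent 2's action lies outside $\overline{C_2(s)}$. Agent 2 is refuted if agent 1's action lies outside $\overline{C_1(t)}$. If exactly one agent is refuted, that agent loses. Otherwise agent 1 wins with probability $\theta_{st}$.

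In scenario $s\in S_1$, agent 1 can name $s$ and draw its action from $p_s$. It is then never refuted. Against any action accompanied by the claim $t$, it loses with probability $x_{st}(1-\theta_{st})\le e_s$. The argument for agent 2 is symmetric.

Conversely, take a policy $M$ with any number of messages. Let $\sigma_s$ be an optimal strategy of the desired winner in $s$, let $p_s$ be its marginal on actions, and let $e_s=w_M(s)$. Fix $s\in S_1$ and $t\in S_2$. If $x_{st}y_{st}=0$, then (2) holds. Otherwise, let $\sigma_s'$ be $\sigma_s$ conditioned on its action lying in $\overline{C_1(t)}$, and let $\sigma_t'$ be $\sigma_t$ conditioned on its action lying in $\overline{C_2(s)}$. Let $\theta_{st}$ be the probability that agent 1 wins when $\sigma_s'$ meets $\sigma_t'$.

In scenario $s$, agent 2 may play $\sigma_t'$, which beats $\sigma_s$ with probability at least $x_{st}(1-\theta_{st})$. In scenario $t$, agent 1 may play $\sigma_s'$, which beats $\sigma_t$ with probability at least $y_{st}\theta_{st}$. Since $\sigma_s$ and $\sigma_t$ are optimal, (1) follows. ∎

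**Remark 3.3.** Let $T\subseteq S$, and for each $s\in T$ choose an action $a_s$ available to the desired winner. Call the choice *conflict-free* if no $s\in T\cap S_1$ and $t\in T\cap S_2$ satisfy both $a_s\in\overline{C_1(t)}$ and $a_t\in\overline{C_2(s)}$. Given such a choice, let agent 1 win on $(a,b)$ exactly when $a=a_s$ and $b\in\overline{C_2(s)}$ for some $s\in T\cap S_1$. Each chosen action then wins surely in its own scenario.

Let $\mathrm{pure}(B)$ be the minimum of $P(S\setminus T)$ over sets $T$ with a conflict-free choice of *non-default* actions. The policy above shows that $\mathrm{opt}_1(B)\le\mathrm{pure}(B)$.

Messages do not affect whether a perfect policy exists:

**Proposition 3.4.** *If a CKDG has $\mathrm{opt}_\infty(B)=0$, then $\mathrm{opt}_1(B)=0$.*

*Proof.* There is a consistent plan of cost zero, and (2) gives $x_{st}y_{st}=0$ for all pairs. Any choice of $a_s$ from the support of $p_s$ is therefore conflict-free on all of $S$. ∎

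They can nevertheless change the minimum error a great deal:

**Proposition 3.5.** *For every $\eta>0$, there is a CKDG with $\mathrm{opt}_\infty(B)\le\eta$ and $\mathrm{opt}_1(B)\ge\frac12-\eta$.*

*Proof.* Give agent 1 a small random set of actions in each of many scenarios, and give agent 2 only the default action. With high probability the sets barely overlap, so agent 1 can almost always refute a false claim. Without messages there are too few policies to separate $S_1$ from $S_2$. Appendix A gives the calculation. ∎

## 4 Complexity Results

Our reductions start from Label Cover. An instance has a biregular bipartite graph with sides $U,V$, alphabets $\Lambda,\Sigma$, and a map $\pi_{uv}:\Lambda\to\Sigma$ for each edge. A labeling chooses $\ell_u\in\Lambda$ for $u\in U$ and $z_v\in\Sigma$ for $v\in V$. It satisfies the edge $uv$ if $\pi_{uv}(\ell_u)=z_v$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. Write $N(v)$ for the neighborhood of $v\in V$, and $d=|N(v)|$.

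**Lemma 4.1.** *For every $\gamma>0$, it is NP-hard to distinguish instances of value $1$ (YES instances) from instances of value at most $\gamma$ (NO instances). This holds with alphabets and degrees depending only on $\gamma$, with $d\ge|\Sigma|/\gamma^2$, and with the following smoothness property: for each $u\in U$ and distinct $\ell,\ell'\in\Lambda$, at most a $\gamma$ fraction of the neighbors $v$ of $u$ have $\pi_{uv}(\ell)=\pi_{uv}(\ell')$.*

This is standard, and Appendix B.1 derives it from the usual hardness of Label Cover. Below, all parameters other than the instance are constants, and $\gamma$ is chosen last. All the games therefore have polynomial size. In a YES instance, $(\ell_u,z_v)$ denotes a labeling that satisfies every edge.

We first treat a bounded number of messages. Fix $k\ge2$. Draw $\omega=(v,u_1,\dots,u_k,h)$ by choosing $v\in V$ uniformly, the $u_i$ independently and uniformly from $N(v)$, and a uniformly random map $h:\Sigma\to[k]$. Define subsets of $U\times\Lambda$ by

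$$
\begin{aligned}
X^0(\omega)&=\{(u_i,\ell): i\in[k],\ h(\pi_{u_iv}(\ell))=i\},\\
X^j(\omega)&=\{(u_i,\ell): i\in[k],\ h(\pi_{u_iv}(\ell))=j\}\qquad(j\in[k]).
\end{aligned}
$$

In a NO instance these sets look alike to anyone who sorts the pairs into boundedly many classes. The proof is in Appendix B.2.

**Lemma 4.2.** *Fix $k$ and $R$, and let $\gamma$ be sufficiently small. For every NO instance, every coloring $\chi:U\times\Lambda\to[R]$ and every $j\in[k]$, the random sets of colors $\chi(X^0)$ and $\chi(X^j)$ have total variation distance at most $1/k$.*

In a YES instance, $X^0$ always contains a correctly labeled pair $(u,\ell_u)$, while $X^j$ contains one for exactly one $j\in[k]$. We use all $k$ sets at once, and let agent 2 veto one of them. The veto is enough for a perfect policy. On the other hand, an average one of the $k$ possible vetoes is worth at most $1/k$ under any policy.

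**Lemma 4.3.** *For fixed $K\ge1$ and $k\ge2$, there is a reduction to CKDGs $B$ with $\mathrm{pure}(B)=0$ on YES instances and $\mathrm{opt}_K(B)\ge\frac12-\frac2k$ on NO instances.*

*Proof.* Let $A_1=U\times\Lambda\times[k]$ and $A_2=[k]$. Each of $S_1,S_2$ has total probability $1/2$, spread uniformly.

- $S_1$ consists of the pairs $(\omega,j)$ with $j\in[k]$. Here $C_1=X^0(\omega)\times\{j\}$ and $C_2=[k]\setminus\{j\}$.
- $S_2$ consists of the tuples $\omega$. Here $C_1=\bigcup_{j\in[k]}X^j(\omega)\times\{j\}$ and $C_2=[k]$.

For a YES instance, put $i(\omega)=h(z_v)$. In $(\omega,j)$ choose the action $(u_i,\ell_{u_i},j)$ with $i=i(\omega)$. In $\omega'\in S_2$ choose the action $i(\omega')$. If an action $(u,\ell_u,j)$ is available in $\omega'$, then $i(\omega')=j$, and action $j$ is unavailable in $(\omega,j)$. The choice is thus conflict-free.

For a NO instance, take a policy $M$ for $B^K$ and round its entries down to multiples of $1/k$. This changes the error by at most $1/k$. Let $f_j(X)$ be agent 1's value under the rounded policy when the non-default actions are $X\times\{j\}$ and $[k]\setminus\{j\}$, with all messages allowed. Then $w_M(\omega,j)=1-f_j(X^0(\omega))$.

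In scenario $\omega\in S_2$, take an optimal strategy of agent 2, and let $\rho_j$ be the probability that it uses action $j$. Moving that probability to $\delta$ shows that $f_j(X^j(\omega))\le w_M(\omega)+\rho_j$. Since $\sum_j\rho_j\le1$,

$$w_M(\omega)\ge\frac1k\sum_{j=1}^kf_j(X^j(\omega))-\frac1k.$$

Now fix $j$. Color $(u,\ell)$ by the block of $M$ formed by the $K$ rows belonging to the action $(u,\ell,j)$. There are at most $R=(k+1)^{(k+1)K^2}$ colors. Duplicate rows do not affect a game's value, so $f_j(X)$ depends only on the set of colors in $X$. Lemma 4.2 gives $\mathbb Ef_j(X^j)\ge\mathbb Ef_j(X^0)-1/k$. The rounded policy therefore has error at least $\frac12(1-\frac2k)$, and the original has error at least $\frac12-\frac2k$. ∎

The next two reductions withstand any number of messages. In both, $S_1=U$ with the uniform conditional distribution, $A_1=U\times\Lambda$, and $C_1(u)=\{u\}\times\Lambda$.

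**Lemma 4.4.** *For fixed $\eta\in(0,\frac14]$, there is a reduction to CKDGs $B_*$ with $\mathrm{pure}(B_*)=0$ on YES instances and $\mathrm{opt}_\infty(B_*)\ge\frac14-2\eta$ on NO instances.*

*Proof.* Let $S_2$ consist of all $t=(v,(Z_u)_{u\in N(v)})$ with $v\in V$ and $Z_u\subseteq\Sigma$. Give it total probability $1/2$, spread uniformly. Put $A_2=S_2\times\Sigma$ and

$$
\begin{aligned}
C_2(t)&=\{t\}\times\Sigma,\\
C_1(t)&=\{(u,\ell):u\in N(v),\ \pi_{uv}(\ell)\in Z_u\},\\
C_2(u)&=\{(t,z):t=(v,Z)\in S_2,\ u\in N(v),\ z\notin Z_u\}.
\end{aligned}
$$

For a YES instance, choose $(u,\ell_u)$ in scenario $u$ and $(t,z_v)$ in scenario $t$. A conflict would require both $z_v\in Z_u$ and $z_v\notin Z_u$.

For a NO instance, Appendix B.3 shows that under any plan, most scenarios $t$ have a neighbor $u$ for which $x_{ut}$ and $y_{ut}$ both exceed $\frac12-\eta$, and for which $e_u$ is at most $\eta$ above its average over $N(v)$. The bound is then deduced from (3). ∎

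**Lemma 4.5.** *For fixed rational $\lambda\in[\frac23,1)$ and $\eta\in(0,\frac14]$, there is a reduction to CKDGs $B_\lambda$ with $\mathrm{pure}(B_\lambda)\le\frac{\lambda^2}{1+\lambda}$ on YES instances and $\mathrm{opt}_\infty(B_\lambda)\ge\frac{\lambda}{1+\lambda}-3\eta$ on NO instances.*

*Proof.* Agent 2 has one non-default action, which is always available. Let $S_2$ consist of the pairs $t=(v,Z)$ with $Z\subseteq\Sigma$, and give it total probability $\lambda/(1+\lambda)$. Conditional on $S_2$, the vertex $v$ is uniform and $Z$ contains each symbol independently with probability $\lambda$. Put

$$C_1(t)=\{(u,\ell):u\in N(v),\ \pi_{uv}(\ell)\in Z\}.$$

For a YES instance, choose $(u,\ell_u)$ in scenario $u$, and discard the scenarios $(v,Z)$ with $z_v\in Z$. These have probability $\lambda^2/(1+\lambda)$, and no conflict remains. NO instances are analyzed in Appendix B.3. ∎

To combine CKDGs, let $\tau B+(1-\tau)B'$ be the game that draws its scenario from $B$ with probability $\tau$ and from $B'$ otherwise. Each agent's non-default actions in the two parts are kept disjoint. Policies restrict to the parts, and conflict-free choices of non-default actions can be united. Hence

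$$
\begin{aligned}
\mathrm{opt}_K(\tau B+(1-\tau)B')&\ge\tau\,\mathrm{opt}_K(B)+(1-\tau)\,\mathrm{opt}_K(B'),\\
\mathrm{pure}(\tau B+(1-\tau)B')&\le\tau\,\mathrm{pure}(B)+(1-\tau)\,\mathrm{pure}(B').
\end{aligned}\tag{4}
$$

We next pass to distinguishing games. As in [1], we reach private information by making the availability functions injective. Adding an action that identifies the scenario would reveal the scenario to the principal as well. We therefore split its name into additive secret shares, so that the agents see all the shares but each can present only one.

**Lemma 4.6.** *Fix $g\ge2$. From a CKDG $B$ one can construct in polynomial time a distinguishing game $B'$ such that, both as a CKDDG and as a PIDDG,*

$$\mathrm{opt}_1(B')\le\mathrm{pure}(B),\qquad\mathrm{opt}_K(B')\ge\mathrm{opt}_{gK}(B)-\frac1g\quad\text{for all }K.$$

*Proof.* First form a CKDDG $\widehat B$ on $A=A_1\sqcup A_2$ by setting $C_w(s)=C_i(s)$ and $C_l(s)=C_{3-i}(s)$ for $s\in S_i$. Its induced CKDG is the equal mixture of $B$ and a copy of $B$ with the agents exchanged. By (4), $\mathrm{opt}_1(\widehat B)\le\mathrm{pure}(B)$ and $\mathrm{opt}_K(\widehat B)\ge\mathrm{opt}_K(B)$ for all $K$.

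Identify $S$ with $\mathbb Z_n$. A scenario of $B'$ is a vector $(c_1,\dots,c_g)\in\mathbb Z_n^g$. It represents $s=\sum_jc_j$ and has probability $P(s)/n^{g-1}$. Its available sets are $C_w(s)$ and $C_l(s)$, each enlarged by the $g$ new actions $(j,c_j)$. Both availability functions are injective, also after messages are added, so it suffices to treat $B'$ as a CKDDG. Treating every share as $\delta$ gives $\mathrm{opt}_1(B')\le\mathrm{opt}_1(\widehat B)$.

Now take a policy for $(B')^K$. Suppose that the $j$th share is removed from both agents. In each scenario, the desired loser's value rises by at most the probability that a fixed optimal strategy of the desired winner uses that share. These probabilities sum to at most one over $j$. For some $j$, then, the removal raises the error by at most $1/g$.

The other $g-1$ shares are jointly independent of $s$, so we can fix their values without raising the error further. What remains is $\widehat B$ with $K$ messages and $g-1$ additional actions that are always available. Reading these actions as $\delta$ with additional messages, and duplicating the other actions as needed, gives a policy for $\widehat B^{gK}$ with the same error. ∎

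Under private information, an agent may not know enough to send a useful message. The single-speaker hardness of [7, 8] then carries over, as follows.

**Lemma 4.7.** *For fixed $k\ge2$, there is a reduction to PIDDGs $B$ with $\mathrm{opt}_1(B)\le\frac1{2k}$ on YES instances and $\mathrm{opt}_\infty(B)\ge\frac12-\frac1k$ on NO instances.*

*Proof.* Let $A=(U\times\Lambda)\cup\{*\}$. Draw $\omega$ and a uniform sign. For the positive sign put $(C_w,C_l)=(X^0(\omega),\{*\})$, and for the negative sign put $(C_w,C_l)=(\{*\},X^1(\omega))$.

For a YES instance, rank the actions $(u,\ell_u)$ first, $*$ second, and all others last, and favor the higher rank. This errs only when the sign is negative and $h(z_v)=1$.

For a NO instance, take a policy with any number of messages. Both agents can infer the sign, so the error is an average over four Bayesian games. Consider the two in which agent 2 holds $*$ and so knows nothing about $\omega$. Let $q$ be agent 2's optimal strategy in the game where agent 1 holds $X^1$. Let $\phi(a)$ be the probability that action $a$, with its best message, beats $q$, and put $f(X)=\max_{a\in\overline X}\phi(a)$.

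The desired loser's value is $\mathbb Ef(X^1)$ in this game and at least $1-\mathbb Ef(X^0)$ in the other. Round $\phi$ down to multiples of $1/k$ and apply Lemma 4.2 with $R=k+1$. This gives $\mathbb Ef(X^0)\le\mathbb Ef(X^1)+2/k$, so the two values sum to at least $1-2/k$. The remaining two games are symmetric. ∎

We can now collect the lower bounds.

**Theorem 4.8.** *Fix $K\ge1$ and $\varepsilon\in[0,\frac12)$. For every sufficiently small constant $\eta>0$, it is NP-hard to distinguish:*

1. *$\mathrm{opt}_1(B)=0$ from $\mathrm{opt}_K(B)\ge\frac12-\eta$, in each of the three classes;*
2. *$\mathrm{opt}_1(B)\le\varepsilon$ from $\mathrm{opt}_\infty(B)\ge\Phi(\varepsilon)-\eta$, in each of the three classes;*
3. *$\mathrm{opt}_1(B)\le\eta$ from $\mathrm{opt}_\infty(B)\ge\frac12-\eta$, for PIDDGs.*

*Proof.* For part 1, take $k$ and $g$ large, apply Lemma 4.3 with $gK$ messages, and then apply Lemma 4.6. Part 3 is Lemma 4.7.

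For part 2, substitution shows that

$$\Phi\Big(\frac{\lambda^2}{1+\lambda}\Big)=\frac{\lambda}{1+\lambda}\qquad\Big(\frac23\le\lambda\le1\Big).$$

As $\lambda$ runs over this interval, $\lambda^2/(1+\lambda)$ runs over $[\frac4{15},\frac12]$. On $[0,\frac4{15}]$, the graph of $\Phi$ is the segment from $(0,\frac14)$ to $(\frac4{15},\frac25)$.

Use the games $B_\lambda$ for the curved part. For the segment, use $\tau B_{2/3}+(1-\tau)B_*$ with $\tau$ rational, building both parts from the same instance. By Lemmas 4.4 and 4.5 and (4), it is NP-hard to distinguish $\mathrm{pure}(B)\le\varepsilon'$ from $\mathrm{opt}_\infty(B)\ge\Phi(\varepsilon')-\eta/3$, for all $\varepsilon'$ in a dense subset of $[0,\frac12)$ containing $0$, whenever these two cases are disjoint. By continuity, choose such an $\varepsilon'\le\varepsilon$ with $\Phi(\varepsilon')\ge\Phi(\varepsilon)-\eta/3$. Lemma 4.6 with $g\ge3/\eta$ covers the distinguishing classes. ∎

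The error of a given policy can be computed in polynomial time [1, Propositions 4.1–4.3]. An algorithm that improved an entry of the table in Section 1.2 by a constant would therefore solve one of these NP-hard problems.

## 5 Error Bounds

We now match the lower bounds that are smaller than $1/2$. Condition (2) is not convex in $(p,e)$, but by (3) it implies the linear inequality

$$e_s+e_t\ge x_{st}+y_{st}-1.\tag{5}$$

Suppose first that (5) holds with every $e_s=0$, so that $x_{st}+y_{st}\le1$. When neither claim is refuted, let agent 1 win with probability $x_{st}/(x_{st}+y_{st})$, or with any probability if both numbers vanish. A truthful desired winner then loses with probability at most $x_{st}y_{st}/(x_{st}+y_{st})\le1/4$. The next lemma extends this calculation to positive errors.

**Lemma 5.1.** *Let $\alpha\in[\frac14,\frac13]$ and $\beta=(1-\alpha)^2/(4\alpha)$. If a plan $(p,e)$ satisfies (5) for all $s\in S_1$ and $t\in S_2$, then replacing every $e_s$ by $\alpha+\beta e_s$ gives a consistent plan.*

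*Proof.* The new numbers lie in $[0,1]$ because $\beta\le9/16$. Fix $s,t$ and write $x=x_{st}$, $y=y_{st}$. By (2), we must show that

$$D:=\alpha(x+y)+\beta(e_sy+e_tx)-xy\ge0.$$

If $x+y\le1$, then $xy\le(x+y)^2/4\le\alpha(x+y)$, and we are done.

Otherwise, assume by symmetry that $x\le y$. Then (5) gives $e_sy+e_tx\ge x(x+y-1)$, so

$$D\ge\alpha(x+y)+\beta x(x+y-1)-xy.$$

For fixed $x$, the right side is affine in $y$, and $y\in[1-x,1]$. At $y=1-x$ it equals $\alpha-x(1-x)\ge0$. At $y=1$ it equals $\beta x^2-(1-\alpha)x+\alpha$, which is nonnegative because its discriminant is zero. ∎

**Theorem 5.2.** *Given a CKDG or CKDDG $B$, one can compute in polynomial time a policy for $B^{|S|}$ with error at most $\Phi(\mathrm{opt}_\infty(B))$. If $B$ has a perfect policy, one can compute a policy for $B^{|S|}$ under which the desired loser's value is at most $1/4$ in every scenario.*

*Proof.* For a CKDDG, work with the induced CKDG. The algorithm has three steps.

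1. Find a plan $(p,e)$ of minimum cost subject to (5). This is a linear program, since $x_{st}$ and $y_{st}$ are linear in $p$.
2. Keep $p$ fixed, and find numbers $e'$ of minimum cost subject to (2). This is also a linear program.
3. Convert $(p,e')$ into a policy by Proposition 3.2.

Put $\varepsilon=\mathrm{opt}_\infty(B)$. Every consistent plan satisfies (5), so the plan from step 1 costs at most $\varepsilon$. By Lemma 5.1, for each $\alpha\in[\frac14,\frac13]$ the plan from step 2 costs at most

$$\alpha+\frac{(1-\alpha)^2}{4\alpha}\,\varepsilon=\frac{(4+\varepsilon)\alpha}{4}+\frac{\varepsilon}{4\alpha}-\frac\varepsilon2.$$

For $\varepsilon\le\frac4{15}$, take $\alpha=\frac14$. For $\frac4{15}\le\varepsilon\le\frac12$, take $\alpha=\sqrt{\varepsilon/(4+\varepsilon)}$, which lies in $[\frac14,\frac13]$. In both cases the expression equals $\Phi(\varepsilon)$.

If a perfect policy exists, step 1 returns $e=0$. Lemma 5.1 then shows that the constant choice $e'_s=1/4$ is consistent, which gives the second statement. ∎

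Since $\Phi$ is increasing and $\mathrm{opt}_\infty\le\mathrm{opt}_1$, this proves the common knowledge upper bounds in the table. It also gives an approximation ratio. Define the *advantage* of a policy to be $1/2$ minus its error.

**Corollary 5.3.** *For CKDGs and CKDDGs with unrestricted messages, one third of the optimal advantage can be obtained in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no larger constant fraction can be guaranteed.*

*Proof.* Taking $\alpha=\beta=\frac13$ above bounds the error by $(1+\varepsilon)/3$, so the advantage is at least $\frac13(\frac12-\varepsilon)$. For the converse, apply Theorem 4.8(2) at $\varepsilon=\lambda^2/(1+\lambda)$. There

$$\frac{\frac12-\Phi(\varepsilon)}{\frac12-\varepsilon}=\frac1{1+2\lambda},$$

which tends to $1/3$ as $\lambda\to1$. ∎

Under private information the desired winner may be unable to name the scenario. When a perfect policy exists, it is enough for that agent to prepare for every opponent it considers possible.

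**Theorem 5.4.** *Given a PIDDG $B$ that has a perfect policy, one can compute in polynomial time a policy for $B^{|S|}$ with error at most $1/4$.*

*Proof.* Let $B^{\cup}$ be the CKDDG obtained by replacing $C_l(s)$ with

$$\bigcup\{C_l(s'):C_w(s')=C_w(s)\}.$$

Under a perfect policy for $B$, the desired winner has a strategy that wins surely against every opposing strategy. All scenarios have positive probability. The mixed action used with available set $C_w(s)$ must therefore beat $\delta$ and every action in this union. So the policy is perfect for $B^\cup$ too.

Apply Theorem 5.2 to $B^\cup$. The resulting matrix game in scenario $s$ depends only on $C_w(s)$ and on which agent is the desired winner. The desired winner knows both in the PIDDG, and can use its optimal strategy from that matrix game. The actual opponent has a subset of the opponent's actions in $B^\cup$, and so wins with probability at most $1/4$. ∎

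**Remark 5.5.** The barrier at $1/4$ depends on messages and actions being submitted together. If a CKDG has a perfect policy, then (3) shows that all $s\in S_1$ and $t\in S_2$ satisfy $C_1(s)\not\subseteq C_1(t)$ or $C_2(t)\not\subseteq C_2(s)$. Suppose that the claims $s,t$ were announced before the actions were chosen. In the first case, let agent 1 win exactly when it presents an action in $C_1(s)\setminus C_1(t)$. Otherwise, give agent 2 the corresponding task. A truthful desired winner then always wins, as in the refutation arguments of [3].

## 6 Future research

Our algorithms use messages of about $\log_2|S|$ bits, and Theorem 4.8 rules out any constant number of bits. We do not know what happens between these lengths. The question matters when scenarios are too numerous to list, since an agent would then have to summarize its story.

Our lower bounds also use many available actions per scenario. In the single-speaker problem, bounding this number permits better approximations [7], and it would be useful to know the corresponding curves for debates. Finally, the private information guarantee jumps from $1/4$ to $1/2$ as soon as the promised error is positive. One could look for conditions on the agents' information under which it changes continuously.

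## References

[1] A. Heckett and V. Conitzer. Designing rules for choosing a winner in a debate. arXiv:2511.23454, 2025.

[2] J. Glazer and A. Rubinstein. Debates and decisions: On a rationale of argumentation rules. *Games and Economic Behavior*, 36:158–173, 2001.

[3] B. Lipman and D. Seppi. Robust inference in communication games with partial provability. *Journal of Economic Theory*, 66:370–405, 1995.

[4] J. Bull and J. Watson. Hard evidence and mechanism design. *Games and Economic Behavior*, 58:75–93, 2007.

[5] J. Glazer and A. Rubinstein. A study in the pragmatics of persuasion: A game theoretical approach. *Theoretical Economics*, 1:395–410, 2006.

[6] I. Sher. Persuasion and dynamic communication. *Theoretical Economics*, 9:99–136, 2014.

[7] M. Hoefer, P. Manurangsi and A. Psomas. Algorithmic persuasion with evidence. arXiv:2008.12626, 2020.

[8] V. Feldman. Optimal hardness results for maximizing agreements with monomials. ECCC TR06-032, 2006.

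[9] J. Glazer and A. Rubinstein. On optimal rules of persuasion. *Econometrica*, 72:1715–1736, 2004.

[10] V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu. Agnostic learning of monomials by halfspaces is hard. arXiv:1012.0729, 2010.

[11] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In *FOCS*, 2008.

[12] S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. arXiv:1911.06358, 2019.

[13] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *FOCS*, 2002.

[14] G. Irving, P. Christiano and D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.

[15] J. Li, Z. Xun, L. Chen and J. Brown-Cohen. How to have a sensitive debate: An instance-optimal protocol for AI debate. arXiv:2610.02557, 2026.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

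[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

[18] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

## A Proof Completions of Initial Observations

We complete Proposition 3.5. Fix an integer $n\ge\max(3,1/\eta)$, let $N$ be large, and put $m=\lceil N/\eta^2\rceil$. Take $A_1=[N]$, $A_2=\emptyset$, $|S_1|=|S_2|=m$, and $P$ uniform. Choose the sets $C_1(s)$ as independent uniform $n$-element subsets of $[N]$.

Two given sets share three or more elements with probability at most $\binom n3(n/N)^3$. There are $O(N^2)$ pairs, so with probability tending to one no pair does. In that case, for $s\in S_1$ let $p_s$ be uniform on $C_1(s)$ and let $e_s=2/n$. For $t\in S_2$ let $e_t=0$. This plan satisfies (1) with $\theta_{st}=0$, and it costs $1/n\le\eta$.

Without messages, a policy is a function $\phi:\overline{A_1}\to[0,1]$, and agent 1 plays an available action maximizing $\phi$. The error of $\phi$ is the average of the errors of the policies $\mathbf 1[\phi>\tau]$ over uniform $\tau\in(0,1)$. So some $\{0,1\}$-valued policy is optimal, as is known from [5].

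For each of the $2^{N+1}$ such policies, the error is an average of $2m$ independent $\{0,1\}$-valued variables, and has expectation $1/2$. By Hoeffding's inequality, it falls below $\frac12-\eta$ with probability at most $e^{-4m\eta^2}\le e^{-4N}$. A union bound completes the proof.

## B Hardness Proof Details

### B.1 Proof of Lemma 4.1

We cite the following consequence of the PCP theorem and parallel repetition [16, 17], in the regular form given by [18]. For every $\gamma>0$, it is NP-hard to distinguish biregular Label Cover instances of value $1$ from those of value at most $\gamma$, with alphabets and degrees depending only on $\gamma$.

To obtain smoothness, following [13], put $J=\lceil1/\gamma\rceil$. The new left vertices are the tuples in $U^J$, with labels in $\Lambda^J$. A neighbor of $(u_1,\dots,u_J)$ is obtained by replacing one coordinate $u_c$ with an adjacent $v\in V$. The edge map applies $\pi_{u_cv}$ in coordinate $c$ and the identity elsewhere.

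The new graph is biregular, and satisfying labelings lift coordinatewise. Fixing $c$ and the other coordinates partitions the edges into copies of the original graph. A labeling satisfies no larger a fraction of any copy than the original value, so the value does not increase. Two distinct labels differ in some coordinate, and their images can agree only if that coordinate is the one replaced. This has probability $1/J\le\gamma$.

Finally, replace each left vertex by the same constant number of copies, enough to make $d\ge|\Sigma|/\gamma^2$ for the new right alphabet $\Sigma$. Smoothness is preserved. The value is also preserved, because for fixed right labels all copies of a vertex have the same best label.

### B.2 Proof of Lemma 4.2

Choose an integer $D$ with $kR(1-1/k)^D\le1/(4k)$, and let $\gamma\le1/(2k(kRD)^2)$. For each $u\in U$, form a list $L_u\subseteq\Lambda$ as follows. For each color, include all labels $\ell$ for which $(u,\ell)$ has that color if there are at most $D$ of them, and include $D$ of them otherwise. Thus $|L_u|\le RD$.

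Call $(v,u_1,\dots,u_k)$ *clean* if the symbols $\pi_{u_iv}(\ell)$ are distinct over all pairs $(i,\ell)$ with $\ell\in L_{u_i}$. Consider the $r$th entry of $L_{u_i}$ and the $r'$th entry of $L_{u_{i'}}$, where $(i,r)\ne(i',r')$. We claim that both exist and have equal images with probability at most $\gamma$.

- If $i=i'$, condition on $u_i$. By biregularity $v$ is a uniform neighbor of $u_i$, and smoothness applies.
- If $i\ne i'$, label each $u$ by the $r$th entry of its list. Label each $v$ by the image of the $r'$th entry of the list of a random neighbor. Use arbitrary labels where an entry is missing. The probability in question is at most the expected fraction of edges satisfied, which is at most $\gamma$.

The tuple therefore fails to be clean with probability at most $(kRD)^2\gamma\le1/(2k)$.

Fix a clean tuple. Define $Y^0\subseteq X^0$ and $Y^j\subseteq X^j$ by adding the requirement $\ell\in L_{u_i}$ to the definitions. The relevant values of $h$ are independent. So each of $Y^0$ and $Y^j$ includes every listed pair independently with probability $1/k$, and the two sets have the same distribution.

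If $\chi(X^0)\ne\chi(Y^0)$, then some list $L_{u_i}$ contains $D$ labels of one color, none of which was selected. This has probability at most $kR(1-1/k)^D\le1/(4k)$. The same holds for $X^j$ and $Y^j$. The total variation distance is therefore at most $\frac1{2k}+\frac1{4k}+\frac1{4k}=\frac1k$.

### B.3 Proof Completions for Lemmas 4.4 and 4.5

Take a NO instance with $\gamma\le\eta^5$, and a consistent plan for either game. By Proposition 3.2, it suffices to bound the plan's cost from below. Moving probability from $\delta$ to another available action cannot increase any $x_{st}$ or $y_{st}$, so it preserves (1). We may thus assume that the plan never uses $\delta$.

For an edge $uv$, let $\mu_{uv}$ be the distribution of $\pi_{uv}(\ell)$ when $(u,\ell)\sim p_u$. Define

$$\mu_v=\frac1d\sum_{u\in N(v)}\mu_{uv},\qquad\gamma_v=\max_{z\in\Sigma}\mu_v(z),\qquad\hat e_v=\frac1d\sum_{u\in N(v)}e_u.$$

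Label each $u$ by a sample from $p_u$, and each $v$ by a maximizer of $\mu_v$. This satisfies an expected fraction $\mathbb E_v\gamma_v$ of the edges, so $\mathbb E_v\gamma_v\le\gamma$. Biregularity gives $\mathbb E_v\hat e_v=\mathbb E_ue_u$.

Let $H_v=\{u\in N(v):e_u\le\hat e_v+\eta\}$. We have $|H_v|\ge\eta d$. Otherwise $\hat e_v>(1-\eta)(\hat e_v+\eta)$, which gives $\hat e_v>1-\eta$ and hence $H_v=N(v)$, a contradiction. Below, $(r)_+=\max(r,0)$.

**The game $B_*$.** For $t=(v,(Z_u))$, regard $p_t$ as a distribution on $\Sigma$. For $u\in N(v)$ we have $x_{ut}=\mu_{uv}(Z_u)$ and $y_{ut}=1-p_t(Z_u)$. Since $p_t$ may depend on all the sets $Z_u$, we need an estimate that holds for every symbol at once. Put

$$\psi_u=\Big(\mu_{uv}(Z_u)-\frac12+\eta\Big)_+,\qquad F_z=\frac1d\sum_{u\in H_v}\psi_u\Big(\frac12+\eta-\mathbf 1[z\in Z_u]\Big).$$

Fix $v$. The sets $Z_u$ are independent and uniform. Jensen's inequality gives $\mathbb E\psi_u\ge\eta$. Adding $z$ to $Z_u$ raises $\psi_u$ by at most $\mu_{uv}(z)$, so

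$$\mathbb E\Big[\psi_u\Big(\mathbf 1[z\in Z_u]-\frac12\Big)\Big]\le\frac{\mu_{uv}(z)}4.$$

It follows that $\mathbb EF_z\ge\eta^3-\gamma_v/4$. The terms in the sum defining $F_z$ are independent and have absolute value at most one, so $\operatorname{Var}F_z\le1/d$. Therefore

$$\mathbb E\max_z|F_z-\mathbb EF_z|\le\Big(\sum_z\operatorname{Var}F_z\Big)^{1/2}\le\sqrt{|\Sigma|/d}\le\gamma.$$

If some $F_z\le0$, then $\gamma_v/4+\max_z|F_z-\mathbb EF_z|\ge\eta^3$. By Markov's inequality over both $v$ and the sets, this has probability at most $2\gamma/\eta^3\le\eta$.

For every other $t$, all $F_z$ are positive. Averaging over $z\sim p_t$ gives

$$\sum_{u\in H_v}\Big(x_{ut}-\frac12+\eta\Big)_+\Big(y_{ut}-\frac12+\eta\Big)>0.$$

Some $u\in H_v$ thus has $x_{ut}>\frac12-\eta$ and $y_{ut}>\frac12-\eta$. By (3) and the definition of $H_v$, we get $\hat e_v+e_t\ge\frac12-2\eta$. The cost of the plan is

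$$\frac12\,\mathbb E_t[\hat e_v+e_t]\ge\frac12(1-\eta)\Big(\frac12-2\eta\Big)\ge\frac14-2\eta,$$

where $t$ is drawn conditional on $S_2$. This completes Lemma 4.4.

**The game $B_\lambda$.** For $t=(v,Z)$ and $u\in N(v)$ we have $x_{ut}=\mu_{uv}(Z)$ and $y_{ut}=1$. Condition (2) becomes $e_u\ge\mu_{uv}(Z)(1-e_t)$. Put

$$F=\frac1d\sum_{u\in H_v}\big(\mu_{uv}(Z)-\lambda+\eta\big)_+.$$

For fixed $v$, Jensen's inequality gives $\mathbb EF\ge\eta^2$. Changing whether $z\in Z$ changes $F$ by at most $\mu_v(z)$. The Efron–Stein inequality then gives $\operatorname{Var}F\le\sum_z\mu_v(z)^2\le\gamma_v$. By Chebyshev's inequality and averaging over $v$, we have $F=0$ with probability at most $\gamma/\eta^4\le\eta$.

When $F>0$, some $u\in H_v$ has $\mu_{uv}(Z)>\lambda-\eta$. For this $u$,

$$\hat e_v+\eta\ge e_u\ge(\lambda-\eta)(1-e_t)\ge\lambda(1-e_t)-\eta.$$

Hence $\hat e_v+\lambda e_t\ge\lambda-2\eta$. The cost of the plan is

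$$\frac{\mathbb E_t[\hat e_v+\lambda e_t]}{1+\lambda}\ge\frac{(1-\eta)(\lambda-2\eta)}{1+\lambda}\ge\frac{\lambda}{1+\lambda}-3\eta.$$

This completes Lemma 4.5.
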